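# Counting all k-node graphlets in graphs of maximum degree d in time n·d^{ωk/3+O(1)}

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphlet kernel of Shervashidze et al. (2009) needs the number of induced copies of every $k$-vertex graph. On an $n$-vertex graph of maximum degree $d$, they obtain these counts in time $O(nd^{k-1})$ for $k\le5$. Among later bounds that are linear in $n$ and cover all graphlets, the best we know of lowers the exponent of $d$ by at most one. We give a deterministic algorithm that, for every fixed $k$, runs in time $O(nd^{\omega k/3+O(1)})$, where $\omega$ is the matrix multiplication exponent. With the recent bound $\omega\le9/4$, the time is $O(nd^{3k/4})$. The exponent improves on earlier work for every $k\ge7$.

We also reduce the problem to clique counting. If $t$-cliques in $N$-vertex graphs can be counted in time $O(N^c)$, where $t\ge3$ and $c\ge2$, then the exponent $\max\{c/t,1/2\}\,k+O(k/\log k)$ suffices.

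## 1 Introduction

Counts of small induced subgraphs, or *graphlets*, are used to describe molecules, proteins and social networks. The graphlet kernel (Shervashidze et al., 2009) compares two graphs through the vectors of these counts. The main exact-counting result of that paper is that, for $k\in\{3,4,5\}$, all graphlets of size $k$ in a graph of maximum degree $d$ can be counted in time $O(nd^{k-1})$. (See its Theorems 7 and 8; the proof for disconnected graphlets of size 5 is deferred there.) Exact methods for general $k$ fall into three groups, based on *enumeration*, on *decomposition* and on *matrix multiplication*.

Enumeration methods grow a copy one vertex at a time. This takes time $O(nd^{k-1})$ for any fixed connected graphlet. Patel and Regts (2017) handle an arbitrary graphlet with single-exponential dependence on $k$, at the cost of a larger exponent of $d$. Hočevar and Demšar (2017) use linear relations to skip the last level of the enumeration. They count all connected graphlets and their orbits in time $O(nd^{k-2}+T_k)$, where $T_k$ is the time spent on $k$-cliques. This is the best earlier bound we know of that is linear in $n$ and holds for all connected graphlets of arbitrary fixed size.

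Decomposition methods exploit small separators in the pattern. Björklund et al. (2018) count the not necessarily induced copies of a connected pattern in time $O(nd^{(k+b)/2-1}\log n)$, provided that the pattern consists of two equal connected halves meeting in a separator of size $b$. This halves the exponent for paths, but gains little for very dense patterns. Methods for graphs of bounded degeneracy (Bressan, 2021) apply to more inputs, but in general are not linear in $n$.

Matrix multiplication handles dense patterns. Nešetřil and Poljak (1985) cut the pattern into three equal parts and obtain time $n^{\omega k/3+O(1)}$. Eisenbrand and Grandoni (2004) refine this with rectangular products. For a clique, the method can be run inside each neighborhood, which gives $nd^{\omega k/3+O(1)}$. A general graphlet, however, does not lie in one neighborhood. Even when the image of one vertex is fixed, an arbitrary third of its vertices may have far more than $d^{k/3}$ possible images.

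**Paper contributions** We remove this obstacle for all graphlets at once.

First, we prove a structure theorem for connected patterns (Section 3). After deleting small pieces with at most two neighbors each, what remains is either small or made of three small connected parts with a common root. It follows that, for fixed $k$, all graphlets of size $k$ can be counted in time
$$O\big(nd^{\beta(k-1)+\epsilon}\big),\qquad \beta(m)\le\omega\lfloor m/3\rfloor+(m\bmod3),$$
for every $\epsilon>0$ (Theorem 6). The same bound holds for the orbit counts of connected graphlets at all vertices. For $k\le6$ this recovers exponents that follow from earlier work. For every $k\ge7$ the exponent is below $k-2$, and the saving grows linearly with $k$.

Second, we show that any clique counting algorithm can take the place of matrix multiplication, down to the exponent $k/2+o(k)$ (Theorem 8). Hence the best exponent of $d$ per graphlet vertex tends to the best exponent per vertex for clique counting, provided the latter is at least $1/2$ (Corollary 9).

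The results are worst-case bounds, with hidden constants that depend on $k$. We report no experiments.

## 2 Graphlet counts

### 2.1 Notation

All graphs are simple and undirected. The input graph $G$ is given by adjacency lists. It has $n$ vertices and maximum degree at most $d$, where $2\le d\le n$. Algorithms are deterministic and run on a word RAM with words of $\Theta(\log n)$ bits. The size $k$ is fixed, and $\tilde O$ hides factors polynomial in $\log d$.

Let $H$ be a pattern graph and $Z\subseteq V(H)$. We write $H[Z]$ for the induced subgraph, $N(Z)$ for the set of vertices outside $Z$ with a neighbor in $Z$, and $N[Z]=Z\cup N(Z)$. The set $Z$ is *connected* if it is nonempty and $H[Z]$ is connected. Components are identified with their vertex sets.

A *homomorphism* is a vertex map that sends edges to edges. We write $\hom(H,G)$ for the number of homomorphisms from $H$ to $G$, and $\mathrm{Hom}(Z)$ for the set of homomorphisms from $H[Z]$ to $G$.

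Two elementary tools are used throughout.

*Listing.* After sorting the adjacency lists, an edge test costs $O(\log d)$. Let $Q$ be a fixed connected graph with $q$ vertices, and prescribe the images of $z\ge1$ of them. At most $d^{q-z}$ homomorphisms from $Q$ to $G$ respect this choice, and they can be listed in time $\tilde O(d^{q-z})$. It suffices to always map next a vertex that has a neighbor already mapped. In particular, all homomorphisms from $Q$ can be listed in time $\tilde O(nd^{q-1})$.

*Tables.* A table indexed by maps from a set of pattern vertices to $V(G)$ is stored as $n$ balanced search trees, one for each image of the first vertex. Absent keys have value zero. Every key we store is a restriction of a homomorphism from a connected graph with at most $k$ vertices. Each tree therefore has $d^{O(1)}$ keys, and an access costs $O(\log d)$.

### 2.2 Spectra and homomorphisms

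**Definition 1 (Spectrum and orbit counts)** *The $k$-spectrum of $G$ records, for each $k$-vertex graph $F$, the number of sets $S$ with $G[S]\cong F$. For connected $F$, $u\in V(F)$ and $v\in V(G)$, the orbit count of $(F,u)$ at $v$ is the number of sets $S$ for which some isomorphism $F\to G[S]$ sends $u$ to $v$.*

The graphlet kernel is the inner product of two normalized $k$-spectra, so it takes constant time once the spectra are known. Let $\hom_{u\to v}(H,G)$ count the homomorphisms that send $u$ to $v$. The next reduction is standard (Lovász, 2012; Curticapean et al., 2017).

**Lemma 2** *Given $\hom(H,G)$ for all connected $H$ with at most $k$ vertices, the $k$-spectrum can be computed in constant time. Given all values $\hom_{u\to v}(H,G)$ for these $H$, all orbit counts can be computed in time $O(n)$.*

**Proof** Apply inclusion–exclusion to the non-edges of $F$, and then Möbius inversion on set partitions. This shows that the number of isomorphisms from $F$ onto induced subgraphs of $G$ is
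$$\sum_{F'}(-1)^{|E(F')|-|E(F)|}\sum_\pi\Big(\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\Big)\hom(F'/\pi,G).$$
Here $F'$ ranges over the supergraphs of $F$ on the same vertex set, $\pi$ ranges over the partitions of $F'$ into independent sets, and $F'/\pi$ is the quotient graph. Dividing by $|\mathrm{Aut}(F)|$ gives the entry of the spectrum. Each homomorphism count is the product of the counts for the components of its pattern.

The same identity holds when $u$ must be sent to $v$. In that case we divide by the number of automorphisms fixing $u$. If $F$ is connected, so is every $F'/\pi$. ■

### 2.3 Matrix multiplication

Let $\omega(a,b,c)$ be the exponent of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix over $\mathbb Q$, and let $\omega=\omega(1,1,1)$. This function is symmetric, nondecreasing, and at least the sum of any two of its arguments. The value of $\omega$ is the same over $\mathbb Q$ and over $\mathbb C$ (see Bürgisser et al., 1997). Define
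$$\beta(m)=\omega\big(\lfloor m/3\rfloor,\lfloor(m+1)/3\rfloor,\lfloor(m+2)/3\rfloor\big).$$
Then $\beta$ is nondecreasing, and
$$\lceil2m/3\rceil\le\beta(m)\le\omega\lfloor m/3\rfloor+(m\bmod3).\tag{1}$$
The upper bound comes from cutting the matrices into square blocks.

Our matrices have integer entries of $O(\log n)$ bits. We multiply them by recursing on a fixed bilinear algorithm with its denominators cleared. The recursion has depth $O(\log d)$, so all intermediate numbers fit in $O(1)$ words.

## 3 Splitting a connected pattern

In this section $H$ is connected and has $k\ge2$ vertices. Put
$$n_1=\lfloor(k-1)/3\rfloor,\qquad n_2=\lfloor k/3\rfloor,\qquad n_3=\lfloor(k+1)/3\rfloor,\qquad L=n_2+n_3.$$
Thus $n_1+n_2+n_3=k-1$ and $L=\lceil2(k-1)/3\rceil$.

**Definition 3 (Tripod)** *A tripod with root $r$ consists of disjoint, possibly empty sets $V_1,V_2,V_3\subseteq V(H)\setminus\{r\}$, called legs, such that $|V_i|\le n_i$ and $V_i\cup\{r\}$ is connected for each $i$. Its span is $\{r\}\cup V_1\cup V_2\cup V_3$.*

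Once the image of the root is fixed, the $i$-th leg has at most $d^{n_i}$ images. This is what the method of Nešetřil and Poljak needs. However, a tripod need not span all of $H$, as long paths and cycles show.

### 3.1 Growing a tripod

The theorem of Győri (1976) and Lovász (1977) partitions a $t$-connected graph into $t$ connected parts of prescribed sizes. The next lemma records what Győri's exchange argument gives when only connectedness is assumed. Its proof is adapted from the exposition of that argument by Hoyer and Thomas (2016).

**Lemma 4** *For every $r\in V(H)$ there is a connected set $W\ni r$ such that $|N(W)|\le2$ and $N[W]$ is the span of a tripod with root $r$.*

**Proof** Take a tripod with root $r$ and largest span. If it spans $H$, let $W=V(H)$. Otherwise some leg is smaller than its bound. The argument treats the three legs alike, so assume $|V_1|<n_1$. Let $\mathcal T$ be the family of tripods with root $r$, this first leg, and a span of the same size.

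For a tripod in $\mathcal T$ and $b\in V_i$ with $i\in\{2,3\}$, let $R(b)$ be the set of vertices of $V_i$ reachable from $r$ in $H[V_i\cup\{r\}]-b$. Both $R(b)\cup\{r\}$ and $R(b)\cup\{r,b\}$ are connected.

A *chain* is a sequence $b_1,\dots,b_s$, with $s\ge0$, of distinct vertices of $V_2\cup V_3$ such that $b_j\in N(W_{j-1})$ for all $j$, where
$$W_0=V_1\cup\{r\},\qquad W_j=W_{j-1}\cup R(b_j).$$
Every $W_j$ is connected. If $j<l$ and $b_j,b_l$ lie in the same leg, then the connected set $R(b_j)\cup\{r,b_j\}$ avoids $b_l$. Hence
$$R(b_j)\cup\{b_j\}\subseteq R(b_l).\tag{2}$$

Call the chain *open* if $N(W_s)$ contains a vertex outside the span. Its *signature* is $(|W_1|,\dots,|W_s|)$, with an entry $\infty$ appended if the chain is open. Order signatures lexicographically, with a proper prefix counting as smaller. Among the finitely many pairs of a tripod in $\mathcal T$ and a chain for it, choose one with largest signature.

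*The chosen chain is not open.* Suppose that $a\in N(W_s)$ lies outside the span. Then $s\ge1$, since otherwise adding $a$ to $V_1$ would enlarge the span. Also $a\notin N(W_{s-1})$, since otherwise $b_1,\dots,b_{s-1}$ would be an open chain with larger signature. So $a$ has a neighbor in $R(b_s)$.

Let $V_i$ be the leg containing $b_s$. Choose $z\in V_i\setminus R(b_s)$ at largest distance from $r$ in $H[V_i\cup\{r\}]$. Deleting $z$ leaves this graph connected. Indeed, $R(b_s)\cup\{r\}$ is connected, and a shortest path from $r$ to any other vertex of $V_i\setminus R(b_s)$ avoids $z$. Replacing $z$ by $a$ in $V_i$ therefore gives another tripod in $\mathcal T$.

This exchange preserves $b_j$ and $R(b_j)$ for every $j<s$. That is clear if $b_j$ lies in the other leg. If $b_j\in V_i$, then $z\notin R(b_j)\cup\{b_j\}$ by (2), and $a$ has no neighbor in $R(b_j)\cup\{r\}\subseteq W_{s-1}$. Thus $b_1,\dots,b_{s-1}$ is a chain for the new tripod, with the same sets $W_j$. There are two cases.

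- If $z=b_s$, then $b_s\in N(W_{s-1})$ now lies outside the span. The chain $b_1,\dots,b_{s-1}$ is open.
- If $z\ne b_s$, then $b_1,\dots,b_s$ is still a chain. The new set $R(b_s)$ contains the old one and also $a$, so $|W_s|$ increases.

Both cases give a larger signature, which is a contradiction.

*The set $W=W_s$ has the required properties.* Since the chain is not open, $N(W)\subseteq V_2\cup V_3$. Every vertex of $N(W)$ belongs to the chain, because otherwise appending it would increase the signature. Conversely, every chain vertex has a neighbor in $W$. So $N(W)$ consists of exactly the chain vertices outside $W$. By (2), these are the last chain vertex in $V_2$ and the last one in $V_3$, where these exist. In particular $|N(W)|\le2$.

For $i=2,3$, replace $V_i$ by $R(b)\cup\{b\}$, where $b$ is the last chain vertex in $V_i$, or by $\emptyset$ if there is none. The result is a tripod with span $N[W]$. ■

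### 3.2 Choosing the root

The pieces outside the tripod of Lemma 4 have at most two neighbors each, but they may be too large to enumerate. We now show that a suitable root either prevents this or exposes a different useful decomposition.

**Theorem 5** *Every connected graph $H$ with $k\ge2$ vertices has a connected set $U$ such that*

*(a) every component $D$ of $H-U$ satisfies $|N(D)|\le2$ and $|N[D]|\le L+1$, and*

*(b) $|U|\le L+1$, or $U$ is the span of a tripod.*

**Proof** Write $V=V(H)$. Call a set $D$ a *lobe* if $D$ and $V\setminus D$ are both connected and $|N(D)|\le2$. Call a lobe *large* if $|N[D]|\ge L+2$. A large lobe has at least $L$ vertices.

If $U$ is connected and $D$ is a component of $H-U$, then $V\setminus D$ is connected, because every other component has a neighbor in $U$. Such a component is therefore a lobe whenever $|N(D)|\le2$.

If large lobes exist, let $A$ be one with the fewest vertices and choose $r\in N(A)$. Otherwise choose $r$ arbitrarily. Let $W$ be given by Lemma 4. Each component $D$ of $H-N[W]$ has $N(D)\subseteq N(W)$, so it is a lobe with $r\notin N[D]$. If none of these components is large, take $U=N[W]$.

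Otherwise there is a large lobe $B$ with $r\notin N[B]$. In particular, $A$ is defined. Put
$$I=A\cap B,\qquad U=V\setminus I=(V\setminus A)\cup(V\setminus B).$$
The two sets in this union are connected and both contain $r$. Hence $U$ is connected, and
$$|U|\le2(k-L)-1\le L+1,$$
where the last step uses $3L\ge2k-2$. This gives (b).

We claim that $|N(I)|\le2$. A vertex of $N(I)$ lies in $N[A]\cap N[B]$ but not in $A\cap B$, so
$$N(I)\subseteq\big(N(B)\cap N[A]\big)\cup\big(N(A)\cap B\big).\tag{3}$$
If $N(A)\cap B=\emptyset$, the claim follows. Otherwise $N(A)=\{r,y\}$ with $y\in B$. There is a path from $y$ to $r$ in $H-A$. It starts in $B$ and ends outside $B$, so it contains a vertex $z\in N(B)$. We have $z\notin A$, $z\ne y$ and $z\ne r$, and hence $z\notin N[A]$. Now (3) gives $N(I)\subseteq(N(B)\setminus\{z\})\cup\{y\}$, which proves the claim.

Every component $D$ of $H-U=H[I]$ has $N(D)\subseteq N(I)$, and so is a lobe. The vertex $r$ has a neighbor in $A$ but none in $B$, so $I$ is a proper subset of $A$. By the choice of $A$, no component of $H[I]$ is large. This gives (a). ■

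## 4 Bounded degree graphs

### 4.1 Counting all graphlets

**Theorem 6** *Fix $k\ge3$ and $\epsilon>0$. For a graph with $n$ vertices and maximum degree at most $d$, the $k$-spectrum can be computed in time*
$$O\big(nd^{\beta(k-1)+\epsilon}\big).$$
*Within the same time one can compute, at every vertex, all orbit counts of connected graphlets of size $k$.*

**Proof** By Lemma 2 and the monotonicity of $\beta$, it suffices to prove the following for every $k\ge2$: for a connected $k$-vertex pattern $H$, the number $\hom(H,G)$ and all numbers $\hom_{u\to v}(H,G)$ can be computed in the stated time. The one-vertex pattern is trivial. Note that $L\le\beta(k-1)$ by (1).

Take $U$ as in Theorem 5. It can be found by exhaustive search in constant time.

*Eliminating the outer pieces.* For each component $D$ of $H-U$, list $\mathrm{Hom}(N[D])$. Build a table $T_D$ that gives, for each map $N(D)\to V(G)$, the number of its extensions in this list. Since $N[D]$ is connected and has at most $L+1$ vertices, this takes time $\tilde O(nd^L)$. No edge joins two different components, so
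$$\hom(H,G)=\sum_{\varphi\in\mathrm{Hom}(U)}\ \prod_DT_D(\varphi|_{N(D)}).\tag{4}$$
The summand for $\varphi$ is the number of its extensions to $H$.

*Evaluating the sum.* If $|U|\le L+1$, we evaluate (4) by listing $\mathrm{Hom}(U)$, in time $\tilde O(nd^L)$.

Otherwise $U$ is the span of a tripod with root $r$ and legs $V_1,V_2,V_3$. Fix the image $x\in V(G)$ of $r$. Let $A_i$ be the list of maps in $\mathrm{Hom}(V_i\cup\{r\})$ that send $r$ to $x$. Then $|A_i|\le d^{n_i}$.

A triple $(\alpha_1,\alpha_2,\alpha_3)\in A_1\times A_2\times A_3$ defines a map $\varphi$ on $U$. Its contribution to (4) is the product of the values $T_D(\varphi|_{N(D)})$ and of one indicator for each edge of $H[U]$, which tests that the edge is preserved. Each of these factors depends on the images of at most two vertices, and hence on at most two of the $\alpha_i$.

Assign each factor to exactly one of the pairs $12$, $23$, $31$ that determines it. Let $M_{ij}(\alpha_i,\alpha_j)$ be the product of the factors assigned to $ij$. The part of (4) with $\varphi(r)=x$ is then
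$$\mathrm{tr}(M_{12}M_{23}M_{31}).$$
Each matrix has at most $d^L$ entries and is built in time $\tilde O(d^L)$. One rectangular product, of cost $O(d^{\beta(k-1)+\epsilon})$, and $O(d^L)$ further operations give the trace. Summing over $x$ gives $\hom(H,G)$ in the stated time.

*Rooted counts.* For $Z\subseteq U$ with $1\le|Z|\le2$, let $C_Z$ be the table that counts the homomorphisms from $H$ with each given restriction to $Z$. If $|U|\le L+1$, these tables can be filled while evaluating (4).

In the tripod case, the number of homomorphisms from $H$ that extend $(\alpha_1,\alpha_2)$ is
$$M_{12}(\alpha_1,\alpha_2)\cdot(M_{23}M_{31})(\alpha_2,\alpha_1),$$
and likewise for the other two pairs. All of these numbers are obtained from three matrix products for each $x$. Every $Z$ lies within two legs and the root. Adding up the nonzero numbers for that pair of legs therefore gives $C_Z$, in further time $\tilde O(nd^L)$.

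For $u\in U$, the table $C_{\{u\}}$ contains the required counts. Suppose instead that $u$ lies in a component $D$ of $H-U$. The number of extensions of $\psi\in\mathrm{Hom}(N[D])$ to $H$ depends only on $\psi|_{N(D)}$, so it equals
$$C_{N(D)}(\psi|_{N(D)})\big/T_D(\psi|_{N(D)}).$$
The denominator is positive because it counts $\psi$. We list $\mathrm{Hom}(N[D])$ again and add this quotient to a counter for $\psi(u)$. This gives all values $\hom_{u\to v}(H,G)$ in time $\tilde O(nd^L)$. ■

### 4.2 Implications of the bound

By (1),
$$\beta(k-1)\le k-1-(3-\omega)\lfloor(k-1)/3\rfloor.$$
For $k\ge7$ this is less than $k-2$ as soon as $\omega<5/2$. The bound $\omega<2.376$ of Coppersmith and Winograd (1990) is therefore enough for a strict improvement.

A recent preprint proves $\omega\le9/4$ (OpenAI, 2026). With this value, $\beta(k-1)\le3k/4-1/4$, and Theorem 6 gives time $O(nd^{3k/4})$. Table 1 lists the sharper values.

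| $k$ | 4 | 5 | 6 | 7 | 8 | 10 | 16 | 31 |
|---|---|---|---|---|---|---|---|---|
| Enumeration | 3 | 4 | 5 | 6 | 7 | 9 | 15 | 30 |
| Hočevar–Demšar with fast clique counting | 2.25 | 3.25 | 4.25 | 5 | 6 | 8 | 14 | 29 |
| Theorem 6 | 2.25 | 3.25 | 4.25 | **4.5** | **5.5** | **6.75** | **11.25** | **22.5** |

Table 1: Upper bounds on the exponent of $d$, up to $\epsilon$, using (1) and $\omega\le9/4$. The middle row counts cliques by matrix multiplication in each neighborhood. Its entries for $k\ge7$ would not change if clique counting were free.

For $k=3$ we have $\beta(2)=2$, and nothing is gained over $O(nd^2)$.

## 5 Reduction to clique counting

Theorem 6 uses one particular clique algorithm, which works with three parts. To use an arbitrary clique algorithm we need many connected parts. We obtain them inside clusters of small radius, and then combine the clusters by a separate method.

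### 5.1 Cutting a pattern into clusters

**Lemma 7** *There is an absolute constant $C_0$ with the following property. Let $H$ be connected with $k\ge2$ vertices, and put $\mu=C_0k/\ln k$. Then there is a set $X\subseteq V(H)$ with $|X|\le\mu$ such that every component $D$ of $H-X$ contains a connected set $S_D$ for which*

*(a) $|S_D|\le\mu$ and $N(D)\subseteq N(S_D)$, and*

*(b) every vertex of $D$ is within distance $\mu$ of $S_D$ in $H[D]$.*

**Proof** For $k$ below any absolute constant, take $X=\emptyset$ and $S_D=D$, and choose $C_0$ so that $\mu\ge k$. For large $k$ we prove the bounds with $4k/\ln k$ in place of $\mu$. Put $\lambda=\ln k$ and $\rho=\lceil2\lambda^2\rceil$, so that $(1+1/\lambda)^\rho>k$.

Call a vertex *heavy* if its ball of radius $\rho$ has more than $k/\lambda$ vertices. Let $Y$ be a maximal set of heavy vertices whose balls of radius $\rho$ are pairwise disjoint. Then $|Y|<\lambda$, and every heavy vertex is within distance $2\rho$ of $Y$.

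Let $Y_j$ be the set of vertices at distance exactly $j$ from $Y$. If $Y$ is empty, all these distances are infinite. For large $k$ we have $\sum_{2\rho<j\le\sqrt k}1/j\ge\lambda/3$. Since $\sum_j|Y_j|\le k$, some integer $R$ with $2\rho<R\le\sqrt k$ satisfies
$$R\,|Y_R|\le3k/\lambda.\tag{5}$$
Put $Y_R$ into $X$. It separates the *inner* vertices, at distance less than $R$ from $Y$, from the *outer* vertices, at distance more than $R$.

*Outer vertices.* These are not heavy, and we split them by ball growing (Awerbuch, 1985). Pick a remaining outer vertex, and let $B_j$ be its ball of radius $j$ in the graph induced by the remaining outer vertices. Since $(1+1/\lambda)^\rho>k$, some $j<\rho$ has $|B_{j+1}|\le(1+1/\lambda)|B_j|$. Put $B_{j+1}\setminus B_j$ into $X$, remove $B_{j+1}$ from the remaining vertices, and repeat.

Each set $D=B_j$ produced in this way is a component of $H-X$. It has at most $k/\lambda$ vertices, because its center is not heavy. We take $S_D=D$. These sets are disjoint, so the procedure adds at most $k/\lambda$ vertices to $X$. Together with (5), this gives $|X|\le4k/\lambda$.

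*Inner vertices.* The other components $D$ of $H-X$ are the components of the graph induced by the inner vertices, and they have $N(D)\subseteq Y_R$. A shortest path from a vertex of $D$ to $Y$ stays in $D$. So $H[D]$ is covered by fewer than $\lambda$ of its own balls of radius $R-1$, centered in $Y\cap D$. A shortest path of $H[D]$ has fewer than $2R$ vertices in each ball, and hence at most $2R\lambda$ vertices in all.

Let $S_D$ be the union of the following paths in $H[D]$:

- shortest paths from one fixed vertex of $Y\cap D$ to all vertices of $Y\cap D$;
- for each $x\in N(D)$, a path with at most $R$ vertices from a neighbor of $x$ to $Y\cap D$.

This set is connected, contains $Y\cap D$, and satisfies $N(D)\subseteq N(S_D)$. By (5), for large $k$,
$$|S_D|\le2R\lambda^2+R|Y_R|\le2\sqrt k\,\lambda^2+3k/\lambda\le4k/\lambda.$$
Finally, every vertex of $D$ is within distance $R\le\sqrt k\le4k/\lambda$ of $S_D$ in $H[D]$. ■

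### 5.2 Counting with a clique algorithm

**Theorem 8** *Let $t\ge3$ and $c\ge2$, and suppose that $t$-cliques in $N$-vertex graphs can be counted in time $O(N^c)$. There is a constant $C$, depending only on $c$, such that for every fixed $k\ge3$ the $k$-spectrum of a graph with $n$ vertices and maximum degree at most $d$ can be computed in time*
$$O\big(nd^{\,\max\{c/t,\,1/2\}\,k+Ck/\ln k}\big).$$

**Proof** Let $H$ be connected with $k\ge2$ vertices, and take $\mu$, $X$ and the sets $S_D$ from Lemma 7. We compute $\hom(H,G)$ in time
$$\tilde O\big(nd^{\,ck/t+(c+2)\mu}+nd^{\,k/2+2\mu}\big).\tag{6}$$
The theorem then follows from Lemma 2, since $h/\ln h\le2k/\ln k$ for $2\le h\le k$.

*Step 1: the clusters.* For a component $D$ of $H-X$, put $Z_D=S_D\cup N(D)$. This set is connected and has at most $2\mu$ vertices. We build a table $T_{Z_D}$ that gives, for each $\varphi\in\mathrm{Hom}(Z_D)$, its number of extensions in $\mathrm{Hom}(N[D])$.

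Take a breadth-first forest of $H[D]$ whose roots are the vertices of $S_D$. Its depth is at most $\mu$. List $D\setminus S_D$ in preorder of this forest, and cut the list into $t$ possibly empty intervals of length at most $\lceil k/t\rceil$. To each nonempty interval add the ancestors of its first vertex that lie outside $S_D$. This adds at most $\mu-1$ vertices. The resulting sets $P_1,\dots,P_t$ cover $D\setminus S_D$ and satisfy $|P_i|\le k/t+\mu$.

The descendants of a vertex are consecutive in preorder. So the parent of a vertex in an interval lies in $S_D$, or lies in the interval, or is an ancestor of the interval's first vertex. Hence each $Z_D\cup P_i$ is connected.

For each $\varphi\in\mathrm{Hom}(Z_D)$ form a $t$-partite graph. Its $i$-th part consists of the extensions of $\varphi$ in $\mathrm{Hom}(Z_D\cup P_i)$. Two extensions from parts $i\ne j$ are adjacent if they agree on $P_i\cap P_j$ and their union lies in $\mathrm{Hom}(Z_D\cup P_i\cup P_j)$.

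Every edge of $H[N[D]]$ lies within some $Z_D\cup P_i\cup P_j$. The $t$-cliques of this graph are therefore in bijection with the extensions of $\varphi$ to $N[D]$. The graph has $N\le td^{k/t+\mu}$ vertices and is built in time $\tilde O(d^{2(k/t+\mu)})$. There are at most $nd^{2\mu}$ choices of $\varphi$, and $c\ge2$, so this step fits in the first term of (6).

*Step 2: combining the tables.* Call the sets $Z_D$ and the edges of $H[X]$ *scopes*. Give each edge scope $Z$ the table $T_Z$ equal to 1 on $\mathrm{Hom}(Z)$. Every table $T_Z$ is zero outside $\mathrm{Hom}(Z)$. Each edge of $H$ lies in $X$ or in some $N[D]$, so
$$\hom(H,G)=\sum_\varphi\prod_ZT_Z(\varphi|_Z),\tag{7}$$
where $\varphi$ ranges over all maps from the union of the scopes to $V(G)$.

Let $\Gamma$ be the graph whose nodes are the scopes, two being adjacent when they intersect. The sets $N[D]$ and the edges of $H[X]$ cover all edges of the connected graph $H$, so their intersection graph is connected. They meet only inside $X$, where $Z_D$ and $N[D]$ agree. Hence $\Gamma$ is connected.

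Define the *weight* of a scope $Z$ as $|Z\setminus X|$. Each weight is at most $\mu$, and the weights sum to at most $k$.

We delete scopes while preserving (7). As long as $\Gamma$ has more than one node, take an end block of $\Gamma$. Let $Z_0$ be its cut node, or any node if the block is all of $\Gamma$. The block is a single edge or is 2-connected. It therefore has an $st$-numbering (Lempel et al., 1967): an order $Z_0,Z_1,\dots,Z_m$ of its nodes in which $Z_m$ is adjacent to $Z_0$, and every $Z_i$ with $0<i<m$ has both an earlier and a later neighbor.

Let $j\ge0$ be smallest such that $Z_{j+1},\dots,Z_m$ have total weight at most $k/2$. By minimality, $Z_0,\dots,Z_j$ have total weight at most $k/2+\mu$. By the properties of the order, the graphs
$$Q_1=H[Z_0]\cup H[Z_1]\cup\dots\cup H[Z_j],\qquad Q_2=H[Z_0]\cup H[Z_{j+1}]\cup\dots\cup H[Z_m]$$
are connected. Since $|X|\le\mu$, each has at most $k/2+2\mu$ vertices.

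We now join two connected halves, in the spirit of Björklund et al. (2018). Fix $\varphi\in\mathrm{Hom}(Z_0)$. List its extensions to homomorphisms from $Q_1$, giving each the value $\prod_{1\le i\le j}T_{Z_i}$. List its extensions to homomorphisms from $Q_2$, giving each the value $\prod_{j<i\le m}T_{Z_i}$. Sort both lists by the restriction to $V(Q_1)\cap V(Q_2)$, and total the values in each group. Multiplying the totals of matching groups and adding the results gives
$$\sigma(\varphi)=\sum_\psi\prod_{i=1}^mT_{Z_i}(\psi|_{Z_i}),$$
where $\psi$ ranges over all extensions of $\varphi$ to $Z_0\cup\dots\cup Z_m$. Over all $\varphi$, this takes time $\tilde O(nd^{k/2+2\mu})$.

None of $Z_1,\dots,Z_m$ meets a remaining scope outside the block. So we may multiply $T_{Z_0}$ by $\sigma$ and delete $Z_1,\dots,Z_m$. Equation (7) then holds for the remaining scopes, and $\Gamma$ stays connected. After a constant number of rounds a single scope is left, and we sum its table. This step fits in the second term of (6). ■

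### 5.3 The optimal exponent

Let $\gamma_k$ be the infimum of all $g\ge1$ for which the $k$-spectrum can be computed in time $O(nd^g)$. Let $\kappa_t$ be the infimum of all $c\ge2$ for which $t$-cliques can be counted in time $O(N^c)$. Put $\kappa=\inf_{t\ge3}\kappa_t/t$.

**Corollary 9** *As $k\to\infty$,*
$$\kappa k-1\le\gamma_k\le\big(\max\{\kappa,1/2\}+o(1)\big)k.$$
*In particular, if $\kappa\ge1/2$, then $\gamma_k/k\to\kappa$.*

**Proof** The number of $k$-cliques is an entry of the $k$-spectrum. Taking $d=n$ gives $\kappa k\le\kappa_k\le\gamma_k+1$. For the upper bound, apply Theorem 8 with $c/t$ arbitrarily close to $\kappa$. ■

The condition $\kappa\ge1/2$ is an unproved hardness assumption. For comparison, the algorithm of Nešetřil and Poljak gives $\kappa\le\omega/3$, which would reach only $2/3$ even if $\omega=2$.

## 6 Conclusions

For fixed $k$, the exact graphlet kernel on graphs of maximum degree $d$ can be computed in time $O(nd^{\omega k/3+O(1)})$. Replacing $\omega/3$ by a smaller constant is possible if and only if the same can be done for clique counting.

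Two questions remain open. The first is whether the term $1/2$ in Theorem 8 can be removed; long cycles are the natural test case. The second is whether a single prescribed graphlet can be counted with the exponent of Theorem 6 and only a factor $2^{O(k)}$ in the running time.

## References

Awerbuch, B. (1985). Complexity of network synchronization. *J. ACM*, *32*, 804–823.

Björklund, A., Husfeldt, T., Kaski, P., & Koivisto, M. (2018). Counting connected subgraphs with maximum-degree-aware sieving. *ISAAC* (pp. 17:1–17:12).

Bressan, M. (2021). Faster algorithms for counting subgraphs in sparse graphs. *Algorithmica*, *83*. arXiv:1805.02089.

Bürgisser, P., Clausen, M., & Shokrollahi, M. A. (1997). *Algebraic complexity theory*. Springer.

Coppersmith, D., & Winograd, S. (1990). Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, *9*, 251–280.

Curticapean, R., Dell, H., & Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *STOC* (pp. 210–223).

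Eisenbrand, F., & Grandoni, F. (2004). On the complexity of fixed parameter clique and dominating set. *Theoret. Comput. Sci.*, *326*, 57–67.

Győri, E. (1976). On division of graphs to connected subgraphs. *Combinatorics (Keszthely)*, Colloq. Math. Soc. János Bolyai 18 (pp. 485–494).

Hočevar, T., & Demšar, J. (2017). Combinatorial algorithm for counting small induced graphs and orbits. *PLoS ONE*, *12*. arXiv:1601.06834.

Hoyer, A., & Thomas, R. (2016). The Győri–Lovász theorem. arXiv:1605.01474.

Lempel, A., Even, S., & Cederbaum, I. (1967). An algorithm for planarity testing of graphs. *Theory of Graphs: International Symposium* (pp. 215–232).

Lovász, L. (1977). A homology theory for spanning trees of a graph. *Acta Math. Acad. Sci. Hungar.*, *30*, 241–251.

Lovász, L. (2012). *Large networks and graph limits*. American Mathematical Society.

Nešetřil, J., & Poljak, S. (1985). On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, *26*, 415–419.

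OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Patel, V., & Regts, G. (2017). Computing the number of induced copies of a fixed graph in a bounded degree graph. arXiv:1707.05186.

Shervashidze, N., Vishwanathan, S. V. N., Petri, T. H., Mehlhorn, K., & Borgwardt, K. M. (2009). Efficient graphlet kernels for large graph comparison. *AISTATS*, JMLR W&CP 5.
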